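# Continuous Grasp Synthesis: How Many Fingers Are Needed?

Claude

*Autonomous unpublished manuscript*

***Abstract*— The $L^1$ grasp quality $Q$ depends continuously on the contacts, and every convex body has a stable grasp with at most three contacts for every friction coefficient $\mu>0$. We ask whether a stable grasp can be *chosen* continuously in the shape of the object. Our contacts are labelled points with Coulomb friction, which may coincide and may use any supporting normal. For planar convex bodies, we prove that a continuous choice requires exactly $\lfloor\pi/\arctan\mu\rfloor+1$ contacts. For convex bodies in space, the number is $\pi/\mu+O(\log(1/\mu))$ as $\mu\to0$. On smooth convex bodies in space, $O(\log(1/\mu))$ contacts suffice, although the lower bound $\pi/\arctan\mu$ persists for smooth bodies in the plane. This saving has a cost: with fewer than $\pi/\arctan\mu$ contacts, the quality becomes arbitrarily small on smooth bodies of bounded size and aspect ratio. For smooth solid tori, no number of contacts suffices for any $\mu$.**

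## I. Introduction

A grasp planner is a map from objects to grasps, and there are good reasons to want it to be continuous. Shape estimates are noisy, grasps are transferred between similar objects by deformation, and a regression network with continuous activations is continuous by construction. Pokorny and Kragic [1] showed that grasp *evaluation* is well behaved in this respect: the Ferrari–Canny quality $Q$ [2] is Lipschitz, so a stable grasp survives small perturbations. They also found a topological obstruction to discretizing friction cones continuously.

Their results lead to a global question about grasp *synthesis*. Can the locally valid grasps be assembled into one continuous planner, and how many fingers does this take?

Let $\varphi=\arctan\mu$. Write $\mathcal K^d$ for the convex bodies in $\mathbb R^d$ with the Hausdorff metric, and $\mathcal S^d$ for those with $C^1$ boundary. Let $m(\mathcal C,\mu)$ be the least number of point contacts with which a continuous planner achieves $Q>0$ on every object of a class $\mathcal C$. Contacts are labelled and may coincide; Section II gives the precise model. With $C$ an absolute constant, we establish the following:

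- In the plane, $m(\mathcal K^2,\mu)=\lfloor\pi/\varphi\rfloor+1$ and $m(\mathcal S^2,\mu)\ge\pi/\varphi$ for all $\mu>0$ (Theorems 3.3 and 3.7).
- In space, $\pi/\varphi\le m(\mathcal K^3,\mu)\le\pi/\varphi+C\log(2/\mu)$ for $0<\mu\le1$. The lower bound holds for all $\mu>0$ (Theorems 3.3 and 3.12).
- For smooth bodies in space, $m(\mathcal S^3,\mu)\le C\log(2/\mu)$ for $0<\mu\le1$. With fewer than $\pi/\varphi$ contacts, however, $Q$ has infimum zero on the smooth bodies between two fixed balls (Theorems 3.3 and 3.13).
- A stable planner on $\mathcal K^2$ or $\mathcal K^3$ that switches between $k$ continuous rules with $m$ contacts each must have $km\ge\pi/\varphi$. For fixed $m\ge12$, the least number of rules is $\Theta(1/\mu)$ as $\mu\to0$ (Theorem 3.3 and Corollary 4.1).
- For smooth solid tori, no finite $k$ and $m$ suffice (Theorem 3.4).

Section II fixes the model and reviews earlier work. Section III proves the lower bounds and then constructs the planners. Section IV gives examples and consequences, and Section V discusses what remains unresolved here.

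## II. Background and Related Work

Let $d\in\{2,3\}$, and regard $\mathbb R^2$ as the plane $e_3^\perp\subset\mathbb R^3$. A convex body $K\subset\mathbb R^d$ is a compact convex set with nonempty interior. A *contact* on $K$ is a pair $(c,n)$ with $c\in K$, $\|n\|=1$ and $\langle x-c,n\rangle\ge0$ for all $x\in K$. On a smooth body, $n$ is the inward normal at $c$. At an edge or a vertex, it is the normal of a flat fingertip touching $K$. The friction cone consists of the forces making an angle of at most $\varphi$ with $n$. A *grasp* is a tuple $g=((c_1,n_1),\dots,(c_m,n_m))$ of contacts, not necessarily distinct.

### Grasp quality and blocked twists

Let $z$ be the centroid of $K$. A *twist* $u=(a,\omega)$ has the velocity field $v_u(x)=a+\omega\times(x-z)$. In the plane, $a\perp e_3$ and $\omega\parallel e_3$. By [3] and [1, Lemma 3.5 and Theorem 3.6], $Q=\max(0,q)$, where

$$q(g)=\min_{\|u\|=1}\max_i H_i(u),\qquad H_i(u)=\langle n_i,v_u(c_i)\rangle+\mu\|n_i\times v_u(c_i)\|. \tag{1}$$

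The same formula holds in the plane. We say that contact $i$ *blocks* $u$ if $H_i(u)>0$. Equivalently, some force in its friction cone has positive inner product with $v_u(c_i)$, or again

$$\langle n_i,v_u(c_i)\rangle>-\sin\varphi\,\|v_u(c_i)\|. \tag{2}$$

A grasp is *stable*, or force closure, if $Q>0$, that is, if every nonzero twist is blocked. This is an open condition, and it does not depend on $z$.

Two contacts at points $p\ne p'$ are *antipodal* if $p'-p$ is interior to the friction cone at $p$ and $p-p'$ is interior to the cone at $p'$. We use a classical fact (cf. [4]):

**(A)** *If neither contact of an antipodal pair blocks $u$, then $v_u(p)=v_u(p')=0$.*

Indeed, $\langle v_u(p),p'-p\rangle$ and $\langle v_u(p'),p-p'\rangle$ are nonpositive and sum to zero. A linear functional that is nonpositive on a cone and vanishes at an interior point is zero.

The ends of a diameter of $K$, with normals along it, are antipodal. In the plane they form a stable grasp. In space it suffices to add a point farthest from their line, with its normal pointing towards that line. Without continuity, $d$ contacts therefore suffice for every $\mu>0$.

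### Planners

A *planner* with $m$ contacts on a class $\mathcal C$ is a continuous map $\mathcal C\to(\mathbb R^d\times\mathbb S^{d-1})^m$ that assigns to each object a grasp on it. It is *stable* if all its grasps are stable. A *stable $k$-rule planner* is a cover of $\mathcal C$ by $k$ open sets, with a stable planner on each.

### Earlier work

The classical finger counts [5], [6] concern one object at a time. Hong et al. [7] obtain two- and three-finger grasps on smooth objects with arbitrarily small friction, and construct finger gaits on a fixed planar object. The grasp moduli spaces of [8] are closest to our question. That work deforms shapes and grasps jointly, shows that sufficiently stable grasps survive small deformations, and uses a gradient method for larger ones. Adversarial objects for given grasping policies are synthesized numerically in [9]. We know of no earlier bound on the number of contacts that global continuity requires.

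Counting continuous rules follows Farber's topological complexity of motion planning [10], which builds on the Schwarz genus. A related count for zero finding appears in [11]. Our fixed point step is Browder's partition of unity argument [12]. Our search procedure adapts the centre of gravity method [13], using exponential weights as in [14]. The spaces in Lemma 3.10 are a variant of the complexes $\mathrm{Hom}(K_r,K_m)$ studied in [15].

We use two published results in the following form.

**Centroid inequality** [16, Lemma 5.12]. *A closed half-space containing the centroid of a log-concave probability density has mass at least $1/\mathrm e$.*

**Nerve theorem** [17, Theorem 10.6]. *Let a finite polyhedral complex be covered by subcomplexes, such that every nonempty intersection of $t$ of them is $(k-t+1)$-connected. Then the complex is $k$-connected if and only if the nerve of the cover is.*

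## III. Theoretical Contributions

### Objects that defeat a continuous planner

We first construct a planar body on which prescribed contacts all slip in the same direction. Fix an integer $M\ge1$ and an angle $0<\alpha<\min(\pi/M,\pi/2)$. Let $\mathcal H$ be the convex set of $2\pi$-periodic $C^\infty$ functions $h$ with

$$h(0)=1,\qquad h>0,\qquad h+h''>0,\qquad |h'|\le2h\tan\alpha.$$

Each $h\in\mathcal H$ is the support function of a smooth, strictly convex planar body, and $|\log h|\le2\pi\tan\alpha$. We say that $h$ *defeats* an angle $\theta$ if $h'(\theta)>h(\theta)\tan\alpha$.

**Lemma 3.1.** *For every set $\Theta$ of at most $M$ angles, some $h\in\mathcal H$ defeats all of $\Theta$.*

*Proof.* We may assume that $\Theta\ne\emptyset$. Choose $\beta$ with $\alpha<\beta<\min(\pi/M,\pi/2)$ and $\tan\beta\le2\tan\alpha$. Let $\sigma(\theta)$ be the least $s\ge0$ with $\theta-s\in\Theta$ modulo $2\pi$, and put

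$$\psi_0=\max(\beta-\sigma,-\beta),\qquad I(t)=\int_0^t\tan\max(\beta-s,-\beta)\,ds.$$

The function $I$ is concave, vanishes at $0$ and $2\beta$, and is negative beyond $2\beta$. Let $t_1,\dots,t_M$ be the gaps of $\Theta$, padded with zeros. Jensen's inequality gives

$$\int_0^{2\pi}\tan\psi_0=\sum_iI(t_i)\le M\,I(2\pi/M)<0.$$

Let $\psi_1(\theta)$ be the average of $\psi_0(\theta+s)$ against a smooth probability density supported in $0\le s\le\delta$. Since $\psi_0(\theta)+\theta$ is nondecreasing, we have $\psi_1'\ge-1$ everywhere and $\psi_1\ge\beta-\delta$ on $\Theta$. For small $\delta$, we have $\beta-\delta>\alpha$ and, by dominated convergence, $\int_0^{2\pi}\tan\psi_1<0$.

There is therefore $t\in(0,1)$ for which $\psi=(1-t)\psi_1+t\beta$ satisfies $\int_0^{2\pi}\tan\psi=0$. This function has $|\psi|\le\beta$, $\psi'>-1$, and $\psi>\alpha$ on $\Theta$. Set $h(\theta)=\exp\int_0^\theta\tan\psi$. Then $h$ is periodic, $h'=h\tan\psi$, and

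$$h+h''=h\,(1+\tan^2\psi)(1+\psi')>0.\qquad\square$$

A planner sees the body before choosing its contacts. The next lemma shows that continuity removes this advantage.

**Lemma 3.2.** *There are $h_1,\dots,h_L\in\mathcal H$ with the following property. Write $h_s=\sum_ls_lh_l$ for $s$ in the standard simplex $\Delta\subset\mathbb R^L$. Let $F_1,\dots,F_M\subset\Delta$ be closed, and let $\theta_i:F_i\to\mathbb R/2\pi\mathbb Z$ be continuous. Then there is $s\in\Delta$ such that $h_s$ defeats $\theta_i(s)$ for every $i$ with $s\in F_i$.*

*Proof.* The $M$-tuples of angles defeated by a given $h$ form an open subset of the torus. By Lemma 3.1 and compactness, finitely many functions $h_1,\dots,h_L$ suffice to defeat every tuple. Hence the open sets

$$A_l=\Delta\setminus\bigcup_i\{s\in F_i: h_l\text{ does not defeat }\theta_i(s)\}$$

cover $\Delta$. A partition of unity subordinate to this cover is a continuous map $\Delta\to\Delta$, and Brouwer's theorem gives a fixed point $s$. If $s_l>0$, then $s\in A_l$. Thus $h_s$ is a convex combination of functions that each defeat all the relevant angles, and so it defeats them too. $\square$

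**Theorem 3.3.** *Let $\mu>0$.*

*(a) A stable $k$-rule planner with $m$ contacts on $\mathcal S^2$, $\mathcal K^2$ or $\mathcal K^3$ satisfies $km\ge\pi/\varphi$.*

*(b) Let $m<\pi/\varphi$. There are two balls about the origin, depending only on $m$ and $\mu$, such that the following holds. For every planner with $m$ contacts on $\mathcal S^3$ and every $\varepsilon\in(0,1]$, some smooth body between these balls receives a grasp with $Q\le\mu\varepsilon$.*

*Proof.* (a) Suppose that $M=km<\pi/\varphi$, and choose $\varphi<\alpha<\min(\pi/M,\pi/2)$. Let $P_s$ be the planar body with the support function $h_s$ of Lemma 3.2. Put $\nu(\theta)=(\cos\theta,\sin\theta,0)$. The unique point of $P_s$ with outer normal $\nu=\nu(\theta)$ is $x_s(\theta)=h_s\nu+h_s'\nu'$.

Let $u$ be the rotation with velocity field $v(x)=-e_3\times x$. Then $v(x_s(\theta))=h_s'\nu-h_s\nu'$. Whenever $h_s$ defeats $\theta$, it follows that

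$$\langle-\nu,v(x_s(\theta))\rangle<-\sin\alpha\,\|v(x_s(\theta))\|. \tag{3}$$

*The plane.* Pull the domains of the rules back along $s\mapsto P_s$, and shrink them to a closed cover $F^1,\dots,F^k$ of $\Delta$. The angles of the outer normals chosen by rule $j$ are $m$ continuous functions on $F^j$. Apply Lemma 3.2 to all $km$ functions. The resulting $s$ lies in some $F^j$. By (2) and (3), no contact of rule $j$ blocks $u$ on $P_s$, which is a contradiction.

*Space.* Put $R=\exp(2\pi\tan\alpha)$ and $\kappa=\sin\varphi/\sin\alpha<1$. Choose $T>0$ with $T\ge\kappa\sqrt{T^2+R^2}$, and consider the double cones

$$K_s=\mathrm{Conv}(P_s\cup\{Te_3,-Te_3\}).$$

For a contact $(c,n)$ on $K_s$, write $-n=\rho\nu(\theta)+\tau e_3$ with $\rho\ge0$.

If $\rho<\kappa$, then $\rho h_s(\theta)\le\rho R<T|\tau|$. In this case $c$ is an apex, $v(c)=0$, and the contact does not block $u$.

If $\rho\ge\kappa$, then $c=r\,x_s(\theta)+te_3$ for some $r\in[0,1]$ and $t\in\mathbb R$. When $h_s$ defeats $\theta$, inequality (3) gives

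$$\langle n,v(c)\rangle\le-\rho\sin\alpha\,\|v(c)\|\le-\sin\varphi\,\|v(c)\|,$$

so again the contact does not block $u$.

Define the closed cover $F^j$ using $s\mapsto K_s$. For each contact of rule $j$, the angle $\theta$ is continuous on the closed set $\{s\in F^j:\rho\ge\kappa\}$. Lemma 3.2 gives the same contradiction as before.

(b) Take $k=1$, and let $\mathbb B$ be the unit ball. The bodies $K_s+\varepsilon\mathbb B$ are smooth and lie between two fixed balls. A contact $(c,n)$ on $K_s+\varepsilon\mathbb B$ gives a contact $(c+\varepsilon n,n)$ on $K_s$. By the preceding argument, there is $s$ for which none of these shifted contacts blocks $u$.

The vector $v(c)-v(c+\varepsilon n)$ is orthogonal to $n$ and has length at most $\varepsilon$. The original contacts therefore satisfy $H_i(u)\le\mu\varepsilon$. Since $\|u\|\ge1$, equation (1) gives $Q\le\mu\varepsilon$. $\square$

Convexity limited the adversary through the inequality $\psi'>-1$. To see what happens without it, let $\mathcal T$ be the class of solid tori

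$$\{\rho\nu(\theta)+te_3:(\rho-2)^2+t^2\le r(\theta)^2\},$$

where $r$ is a smooth periodic function with values in $[\frac12,1]$. We give $\mathcal T$ the $C^\infty$ topology on $r$. A contact is a boundary point with its inward normal.

**Theorem 3.4.** *There is no stable $k$-rule planner with $m$ contacts on $\mathcal T$, for any $k$, $m$ and $\mu$.*

*Proof.* Say now that $r$ defeats $\theta$ if $r'(\theta)>3\mu$. Every finite set of angles is defeated by some admissible $r$. The condition is open in $\theta$ and preserved by convex combinations, so the proof of Lemma 3.2 applies unchanged. We apply it to the cylindrical angles of the contacts, on a closed cover as above, and obtain a torus that defeats all contacts of a rule defined there.

At such a contact, put $\gamma=r'(\theta)/\rho$. Then $\gamma>\mu$, since $\rho\le3$. For $v(x)=-e_3\times x$ we get $\langle n,v\rangle/\|v\|=-\gamma/\sqrt{1+\gamma^2}<-\sin\varphi$. The rotation is not blocked. $\square$

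### The exact answer in the plane

Call a finite subset of a unit circle *dense* if all gaps between consecutive points are shorter than $2\varphi$.

**Lemma 3.5.** *Let $K\in\mathcal K^d$, and let $\ell$ be a line, parallel to $e_3$ if $d=2$. Contacts on $K$ whose normals form a dense subset of the unit circle orthogonal to $\ell$ block both rotations about $\ell$.*

*Proof.* After an isometry, we may assume that $\ell=\mathbb Re_3$ and $v(x)=-e_3\times x$. Write $n_i=-\nu(\theta_i)$ and $c_i=a_i\nu(\theta_i)+t_i\nu'(\theta_i)+s_ie_3$. Then $H_i=\mu|a_i|-t_i$. Suppose that $t_i\ge\mu|a_i|$ for all $i$.

Choose $i$ with $a_i$ maximal. We have $a_i>0$, because $K$ has a point off $\ell$ and all gaps are shorter than $\pi$. Let $\theta_j=\theta_i+\gamma$ be the next distinct angle, so that $0<\gamma<2\varphi$. Since $c_j$ maximizes $\langle\cdot,\nu(\theta_j)\rangle$ on $K$,

$$a_j\ge a_i\cos\gamma+t_i\sin\gamma\ge a_i\,\frac{\cos(\gamma-\varphi)}{\cos\varphi}>a_i.$$

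This contradicts the choice of $i$. $\square$

A contact with a prescribed normal can jump across a flat face, so we prescribe normals only approximately. Let $K$ have centroid $z$ and diameter $D$. For $\|\xi\|\ge\frac12$ and $0<\delta\le\frac14$, the point $y=z+D\xi/\delta$ lies outside $K$. Let $c$ be its nearest point in $K$, and set

$$\Gamma(K,\xi,\delta)=(c,n),\qquad n=\frac{c-y}{\|c-y\|}.$$

**Lemma 3.6.** *The pair $\Gamma(K,\xi,\delta)$ is a contact and depends continuously on $(K,\xi,\delta)$. Its normal is a positive multiple of a vector within distance $\delta$ of $-\xi$. Moreover, $\langle x-c,\xi\rangle\le\delta D$ for all $x\in K$.*

*Proof.* The first statement follows from the standard properties of the centroid, the diameter and the nearest point map. The normal is a positive multiple of $-\xi+w$, where $w=\delta(c-z)/D$ has length at most $\delta$. Finally, $\langle x-c,n\rangle\ge0$ gives $\langle x-c,\xi\rangle\le\langle x-c,w\rangle\le\delta D$. $\square$

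**Theorem 3.7.** *For every $\mu>0$, we have $m(\mathcal K^2,\mu)=\lfloor\pi/\varphi\rfloor+1$.*

*Proof.* Let $m>\pi/\varphi$, and choose $\delta\in(0,\frac14]$ with $\pi/m+\arcsin\delta<\varphi$. The $m$ contacts $\Gamma(K,\nu(2\pi j/m),\delta)$ have dense normals. They block every translation by (2) and every rotation by Lemma 3.5.

Theorem 3.3 excludes $m<\pi/\varphi$. Suppose that a stable planner has $m=\pi/\varphi$. The bodies between the discs of radii $\exp(\pm2\pi\mu)$ about the origin form a compact set. By (1), the planner remains stable on this set for some $\mu'<\mu$. Now apply the planar proof of Theorem 3.3 for $\mu'$, with $\arctan\mu'<\alpha<\varphi$. All the bodies $P_s$ belong to this compact set, so we obtain a contradiction. $\square$

Thus, in the plane, no continuous planner needs fewer contacts than one that approaches from fixed, equally spaced directions.

### Reducing the problem in space to one axis

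Assume from now on that $0<\mu\le1$. We first use logarithmically many contacts to block all twists except possibly the rotations about one line. Put

$$\lambda=\frac{\sin\varphi}{10},\qquad\delta_0=\frac{\lambda}{10},\qquad\eta=\frac{\lambda^3}{6}.$$

For $b$ on the boundary of the cube $[-1,1]^3$, let $\xi_1,\dots,\xi_6$ be the vectors $b\pm\lambda e_1$, $b\pm\lambda e_2$, $b\pm\lambda e_3$. The *probe* at $b$ consists of the twelve contacts $\Gamma(K,\pm\xi_j,\delta_0)$. Denote their positions by $p_j^\pm$, and define

$$r_j=p_j^+-p_j^-,\qquad f_b(\omega)=\frac1D\max_j\big(\lambda\|\omega\times r_j\|-\langle b,\omega\times r_j\rangle\big).$$

The function $f_b$ is convex and $2$-Lipschitz, and $f_b(\omega)$ is continuous in $(K,b,\omega)$.

**Lemma 3.8.** *The probe at $b$ blocks every nonzero translation, and every twist $(a,\omega)$ with $f_b(\omega)>0$. If it contains no antipodal pair, then $f_b(b)\ge\eta$.*

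*Proof.* By Lemma 3.6, the normal at $p_j^\pm$ is a positive multiple of a vector within $2\lambda$ of $\mp b$. That vector has length at least $1-2\lambda$, and $3\lambda/(1-2\lambda)<\sin\varphi$. Consequently,

$$\mp(b+y)\text{ is interior to the friction cone at }p_j^\pm\text{ whenever }\|y\|\le\lambda. \tag{4}$$

An unblocked translation is orthogonal to all the vectors $b+y$, and so is zero. Against a twist $(a,\omega)$, the two forces in (4) have total power $-\langle b+y,\omega\times r_j\rangle$. The maximum of this expression over $y$ and $j$ is $Df_b(\omega)$. If the maximum is positive, one of the contacts blocks the twist.

For the last claim, let $W$ be the support function of $K-K$, which is a norm. Some $e_k$ has $W(e_k)\ge D/\sqrt3$, and

$$W(b+\lambda e_k)+W(b-\lambda e_k)\ge2\lambda W(e_k).$$

Hence $W(\xi_j)\ge\lambda D/\sqrt3$ for some $j$. Lemma 3.6 now gives

$$\langle r_j,\xi_j\rangle\ge W(\xi_j)-2\delta_0D\ge\lambda D/3.$$

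Since $\|\xi_j\|\le2$, we have $\|r_j\|\ge\lambda D/6$.

Suppose that $\|b\times r_j\|\le\lambda\|r_j\|$. Then $b+y=tr_j$ for some $\|y\|\le\lambda$ and $t\in\mathbb R$. Both $b+y$ and $r_j$ have positive inner product with $\xi_j$, so $t>0$. By (4), the pair $p_j^\pm$ is antipodal. If there is no antipodal pair, we therefore have

$$f_b(b)\ge\lambda\|b\times r_j\|/D\ge\lambda^2\|r_j\|/D\ge\eta.\qquad\square$$

**Lemma 3.9.** *There is a planner $G$ on $\mathcal K^3$, consisting of $O(\log(2/\mu))$ probes at points that depend continuously on $K$, such that every grasp $G(K)$ is stable or contains an antipodal pair.*

*Proof.* Fix a face $S$ of the cube, and start with the weight $w_0=1$ on $S$. For $j=1,\dots,J$, let $b_j$ be the centroid of $w_{j-1}$, and set

$$w_j=w_{j-1}\exp\big(-\max(f_{b_j},0)/\eta\big),\qquad Z_j=\int_Sw_j.$$

The weights are positive and log-concave. By induction, they and the points $b_j$ depend continuously on $K$. Let $G$ consist of the probes at $b_1,\dots,b_J$ for each of the six faces, giving $72J$ contacts.

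Suppose that $G(K)$ has no antipodal pair. Then $f_{b_j}(b_j)\ge\eta$. By convexity, $f_{b_j}\ge\eta$ on a closed half-plane through $b_j$ in the plane of $S$. The centroid inequality gives

$$Z_j\le\big(1-\mathrm e^{-1}(1-\mathrm e^{-1})\big)Z_{j-1}\le\tfrac45Z_{j-1}.$$

Suppose also that a nonzero twist $(a,\omega)$ is unblocked. By Lemma 3.8, $\omega\ne0$. After positive scaling, $\omega$ lies in some face $S$, and $f_{b_j}(\omega)\le0$ for all probes of that face.

The Lipschitz bound implies that $w_J\ge1/\mathrm e$ within distance $\eta/(2J)$ of $\omega$. At least a quarter of this disc lies in $S$, so

$$\frac{\pi\eta^2}{16\,\mathrm e\,J^2}\le Z_J\le4\left(\tfrac45\right)^J.$$

This is false for a suitable $J=O(\log(1/\eta))=O(\log(2/\mu))$, which does not depend on $K$. $\square$

### A continuous ring of contacts

Lemma 3.5 suggests placing a regular ring of normals around the remaining axis. Here we meet the obstruction of [1, Theorem 3.3]: by the hairy ball theorem, not even one unit vector orthogonal to a variable axis can be chosen continuously. Using several complete rings would lose the constant $\pi$. We instead let a bounded number of spare contacts relieve the others.

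**Lemma 3.10.** *Let $X$ be a finite two-dimensional simplicial complex. Let $(F_\sigma)_{\sigma\in\Sigma}$ be a finite family of closed subsets, with each point of $X$ in at most $M$ of them, and let $p_\sigma:F_\sigma\to\mathbb R^2$ be continuous. Then there are $M+2$ continuous maps $X\to\mathbb R^2$ such that, whenever $x\in F_\sigma$, one of them takes the value $p_\sigma(x)$ at $x$.*

*Proof.* Let $\Delta_\Sigma$ be the simplex with vertex set $\Sigma$. For $A\subset\Sigma$, define

$$Y_m(A)=\{y\in(\Delta_\Sigma)^m:\text{every }\sigma\in A\text{ equals some }y_i\}.$$

This is a union of faces of a polytope. We claim that it is $k$-connected for $k=m-|A|-1$, whenever $m\ge|A|$. Here $(-1)$-connected means nonempty.

We use induction on $|A|$. The cases $A=\emptyset$ and $k=-1$ are immediate. Otherwise, fix $\sigma_0\in A$ and cover $Y_m(A)$ by its $m$ subcomplexes $\{y_i=\sigma_0\}$. An intersection of $t$ of them is a copy of $Y_{m-t}(A\setminus\{\sigma_0\})$. It is nonempty exactly when $t\le k+2$, and is then $(k-t+1)$-connected. The nerve is the $(k+1)$-skeleton of a simplex, which is $k$-connected. The nerve theorem proves the claim.

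Every point of $X$ has a neighbourhood meeting at most $M$ of the sets $F_\sigma$. Subdivide $X$ until each closed vertex star has this property. For a simplex $\tau$, let $A(\tau)$ consist of those $\sigma$ for which $F_\sigma$ meets a closed simplex containing $\tau$.

Since $|A(\tau)|\le M$, the space $Y(\tau)=Y_{M+2}(A(\tau))$ is nonempty, connected and simply connected. Also, $Y(\tau')\subset Y(\tau)$ when $\tau'$ is a face of $\tau$. Extending over vertices, edges and triangles in turn gives a continuous map $y$ on $X$ with $y(\tau)\subset Y(\tau)$ for all $\tau$.

Extend each $p_\sigma$ to $X$ by Tietze's theorem, and let $y_{i\sigma}$ be the barycentric coordinates of $y_i$. The required maps are $x\mapsto\sum_\sigma y_{i\sigma}(x)p_\sigma(x)$. Indeed, if $x\in F_\sigma\cap\tau$, then $\sigma\in A(\tau)$, so $y_i(x)=\sigma$ for some $i$. $\square$

**Lemma 3.11.** *For every $N\ge3$, there are $N+127$ continuous maps $\zeta_i:\mathbb R^{3\times3}\to\mathbb S^2$ with the following property. For every unit vector $b$, those points $\zeta_i(bb^{\mathsf T})$ that lie on the great circle orthogonal to $b$ cut it into arcs of length at most $2\pi/N$.*

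*Proof.* Identify $X=\mathbb{RP}^2$ with the compact set of matrices $bb^{\mathsf T}$, and let

$$E=\{([b],x):x\in\mathbb S^2,\ x\perp b\}.$$

The polynomial $P(x)=x_1+x_2^2$ is nonconstant on every great circle. If it were constant, its odd part $x_1$ would vanish on the circle, and $x_2^2$ is not constant on the circle $x_1=0$. As a trigonometric polynomial of degree at most two, $P$ thus takes each value at most four times on each great circle.

For $k=1,2,3$, let $E_k\subset E$ be the compact set on which $g_k=b_k^2+kP(x)/30$ is largest among $g_1,g_2,g_3$. Since $|P|\le2$, we have $b_k^2\ge\frac13-\frac4{30}>0$ on $E_k$.

The chart $\{b_k\ne0\}\subset X$ is an open disc. Over it, we can continuously choose the vertices $p_{k,1},\dots,p_{k,N}$ of a regular polygon on the circle orthogonal to $b$. Call $p_{k,l}$ *active* at $[b]$ if it is within angle $2\pi/N$ of some $x$ with $([b],x)\in E_k$. The set $F_{k,l}\subset X$ on which it is active is compact.

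Every point of the circle belongs to some $E_k$, and so lies between two adjacent active vertices of polygon $k$. The active vertices therefore leave no gap longer than $2\pi/N$.

We next count the active vertices for fixed $b$. Two of the functions $g_k$ agree at no more than $12$ points of the circle in total. Cut the circle at these points, or at one arbitrary point if there are none. On each resulting open arc, a single $g_k$ is strictly largest.

At most $12\cdot3\cdot3=108$ vertices lie within angle $2\pi/N$ of a cut. Any other active vertex $p_{k,l}$ lies on an arc where $g_k$ is largest. An arc of length $s$ contains at most $sN/(2\pi)+1$ vertices of that polygon. Hence at most $N+120$ vertices are active.

Finally, fix $o\in\mathbb S^2$. Split each $F_{k,l}$ into the two closed sets on which the angle between $p_{k,l}$ and $o$ is at least, or at most, $\pi/(2N)$. The first family has multiplicity at most $N+120$ and values in $\mathbb S^2\setminus\{o\}\cong\mathbb R^2$. The second has multiplicity at most $3$, one for each polygon, and values in $\mathbb S^2\setminus\{-o\}\cong\mathbb R^2$.

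Applying Lemma 3.10 to each family gives $(N+122)+5$ maps. Each takes values in a copy of $\mathbb R^2$, so it extends to $\mathbb R^{3\times3}$ by Tietze's theorem. $\square$

### The answer in space

We will use the following elementary principle twice.

**(B)** *Suppose that every body $K_0$ in a class has a neighbourhood and a number $t_0>0$ such that a property of $(K,t)$ holds throughout that neighbourhood for all $0<t\le t_0$. Then it holds at $(K,t(K))$ for some continuous positive function $t$.*

To see this, average the numbers $t_0$ with a locally finite partition of unity. At each $K$, the average does not exceed the largest number involved.

**Theorem 3.12.** *There is an absolute constant $C$ such that, for $0<\mu\le1$,*

$$\frac{\pi}{\arctan\mu}\le m(\mathcal K^3,\mu)\le\frac{\pi}{\arctan\mu}+C\log\frac2\mu.$$

*Proof.* The lower bound is Theorem 3.3. For the upper bound, take $G$ from Lemma 3.9, and let $\mathcal F$ be the closed set of bodies on which it is unstable. For $K\in\mathcal F$, the grasp $G(K)$ contains an antipodal pair. By (A), all its nonzero unblocked twists are rotations about a single line $\ell(K)$.

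Let $b$ be a unit direction of $\ell(K)$, and put $B(K)=bb^{\mathsf T}$. This map is continuous on $\mathcal F$. Indeed, if $K_j\to K$ in $\mathcal F$, every accumulation point of unblocked unit twists of $G(K_j)$ is an unblocked unit twist of $G(K)$, and hence a rotation about $\ell(K)$. Extend $B$ to a continuous map $\mathcal K^3\to\mathbb R^{3\times3}$.

Apply Lemma 3.11 with $N=\lfloor\pi/\varphi\rfloor+1$, so that $2\pi/N<2\varphi$. For $0<t\le\frac14$, form $G_t(K)$ by adding to $G(K)$ the contacts

$$\Gamma\big(K,\zeta_i(B(K)),t\big),\qquad i=1,\dots,N+127.$$

We verify the hypothesis of (B) for the stability of $G_t(K)$. If it fails at $K_0$, there are $K_j\to K_0$, $t_j\to0$ and unit twists $u_j$ that $G_{t_j}(K_j)$ does not block. Pass to a subsequence along which the twists and all the contacts converge. The limit is a grasp on $K_0$ with an unblocked unit twist $u$.

This grasp contains $G(K_0)$, so $K_0\in\mathcal F$ and $u$ is a rotation about $\ell(K_0)$. By Lemma 3.6, the grasp also contains contacts with normals exactly $-\zeta_i(B(K_0))$. These normals include a dense subset of the circle orthogonal to $\ell(K_0)$. By Lemma 3.5 the corresponding contacts block $u$, which is a contradiction.

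Principle (B) now gives a stable planner $K\mapsto G_{t(K)}(K)$ with $\lfloor\pi/\varphi\rfloor+128+72J$ contacts. $\square$

On a smooth body in space, the ring can be replaced by contacts close to those already present.

**Theorem 3.13.** *There is an absolute constant $C$ such that $m(\mathcal S^3,\mu)\le C\log(2/\mu)$ for $0<\mu\le1$.*

*Proof.* Each contact of $G$ has the form $\Gamma(K,\xi,\delta_0)$, where $\xi$ depends continuously on $K$ and $\|\xi\|\ge\frac34$. For each of them, add the two contacts $\Gamma(K,\xi+te_j,\delta_0)$, $j=1,2$, where $0<t\le\frac14$. This triples the number of contacts. We verify the hypothesis of (B) at $K_0\in\mathcal S^3$.

If $G(K_0)$ is stable, this is immediate. Otherwise it contains an antipodal pair. For $K$ near $K_0$, denote the positions of that pair by $p,p'$, and those of the two perturbations of $p$ by $p_1,p_2$. Antipodality is an open condition. So for all $K$ near $K_0$ and all small $t$, each of $p,p_1,p_2$ is antipodal to $p'$. By (A), the velocity of any unblocked twist vanishes at all four points.

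Since $K$ is smooth, the points whose nearest point in $K$ is $p$ form a ray. The three points projected to obtain $p,p_1,p_2$ are not collinear, so $p_j\ne p$ for some $j$. Also $p_j\ne p'$, by antipodality.

The line $pp'$ does not lie in the unique supporting plane at $p$. It therefore meets the interior of $K$, and meets $\partial K$ only at $p$ and $p'$. Hence $p,p',p_j$ are not collinear, and the twist is zero. $\square$

## IV. Examples and Consequences

### Hands with few fingers

The table evaluates Theorems 3.3 and 3.7. It includes the coefficients $\mu=1$ and $\mu=0.2$ used in the experiments of [1].

| $\mu$ | 1 | 0.5 | 0.2 | 0.1 |
|---|---|---|---|---|
| Plane, continuity not required | 2 | 2 | 2 | 2 |
| Plane, continuous (exact) | 5 | 7 | 16 | 32 |
| Space, continuity not required | 3 | 3 | 3 | 3 |
| Space, continuous (lower bound) | 4 | 7 | 16 | 32 |

In particular, there is no stable five-contact planner on $\mathcal K^3$ when $\mu<\tan(\pi/5)\approx0.727$. Kinematic constraints, or a requirement that contacts be distinct, can only increase the number of contacts needed.

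### Several hypotheses and several rules

Suppose that a method proposes $k$ grasps with $m$ contacts, each continuous in the shape, and keeps the one of highest quality. Together, the proposals form a planner with $km$ contacts. If $km<\pi/\varphi$, Theorem 3.3 gives a convex body on which all the proposals are unstable at once.

For rules that need only be defined locally, we can determine the order of growth.

**Corollary 4.1.** *Fix $m\ge6$ if $d=2$, or $m\ge12$ if $d=3$. The least $k$ for which $\mathcal K^d$ has a stable $k$-rule planner with $m$ contacts satisfies*

$$\frac{\pi}{m\varphi}\le k\le(2d-1)\,m(\mathcal K^d,\mu)+1.$$

*In particular, $k=\Theta(1/\mu)$ as $\mu\to0$.*

*Proof.* The lower bound is Theorem 3.3. Put $M=m(\mathcal K^d,\mu)$. The stable tuples form an open subset $\Omega$ of $(\mathbb R^d\times\mathbb S^{d-1})^M$, a manifold of dimension $(2d-1)M$.

Stability means that the origin is interior to the convex hull of the contact wrenches in $\mathbb R^3$ or $\mathbb R^6$. By Steinitz's theorem, an interior point of a convex hull in $\mathbb R^r$ is interior to the hull of at most $2r$ of the given points. Hence $\Omega$ is covered by finitely many open sets, on each of which a fixed selection of at most $m$ contacts is stable.

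By Ostrand's theorem [18], this cover has an open refinement consisting of $\dim\Omega+1$ families of pairwise disjoint sets. On the union of each family we obtain a continuous choice of $m$ contacts, repeating contacts if necessary. Composing these choices with a stable $M$-contact planner gives the rules. $\square$

### Continuous polyhedral friction cones

Lemma 3.11 also shows how to avoid the discontinuity found in [1] at a constant additive cost. Take $N=l$, write $\zeta_i=\zeta_i(nn^{\mathsf T})$, and use the $l+127$ generators

$$n+\mu\big(\zeta_i-\langle\zeta_i,n\rangle n\big).$$

They depend continuously on $n\in\mathbb S^2$ and lie in the cross-section of the friction cone at height one. Their convex hull contains the concentric disc of radius $\mu\cos(\pi/l)$, as the regular $l$-gon does. This is consistent with [1, Theorem 3.3], because a generator may leave the boundary of the cone.

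## V. Conclusion

We have determined the number of point contacts needed for continuous stable grasp synthesis on convex bodies, exactly in the plane and up to an additive logarithmic term in space. In both dimensions it is asymptotic to $\pi/\mu$ as $\mu\to0$, although two or three contacts suffice for each body separately.

The lower bounds concern the worst case, and do not estimate how often a planner fails on a given distribution of objects. The spatial constructions have large constants and allow contacts to coincide, so they establish asymptotic counts and are not hand designs. We do not claim that the logarithms in Theorems 3.12 and 3.13 are necessary. We have also not determined the exact value of $m(\mathcal K^3,\mu)$, the effect of forbidding collisions between fingers, or the best quality that a given number of contacts can guarantee continuously.
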